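# A (3.135 + O(1/D))-Competitive Deterministic Algorithm for Page Migration on Ring Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** In the page migration problem, a single page of size $D$ is stored at a node of a network and is requested by the nodes in an online fashion. A request costs its distance from the page, and moving the page costs $D$ times the distance moved. For arbitrary ring networks, a deterministic competitive ratio below 4 has been known only in the uniform model, $D=1$. Khorramian and Matsubayashi proved a ratio of 3.326 in that model and asked whether 4 can be beaten for larger pages. We answer this question for every integer $D\ge2$ and every ring, with any number of nodes and any edge lengths. Our algorithm is 3.75-competitive for $D=2$ and $(3.135+1.1/D)$-competitive for $D\ge3$. No deterministic algorithm has a ratio below 3, so for large pages ours is within 4.5% of the best possible. We obtain the same ratios on trees of rings and on their Cartesian products, including tori.

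## 1 Introduction

Page migration models the placement of a shared data object in a network of processors. The object, called the page, cannot be copied, and the processor that stores it is called the server. Each request is charged the distance between the requesting processor and the server. Once a request has been served, the page may be sent elsewhere at a cost of $D$ times the distance, where $D$ is the page size. An online algorithm has to make these decisions without knowing future requests. Since $D$ is the ratio of the whole page to the part read by one request, it is typically large. This paper concerns deterministic algorithms on ring networks.

Black and Sleator (1989) introduced the problem, proved a lower bound of 3, and matched it on trees and uniform networks. On general networks, Bartal, Charikar, and Indyk (2001) obtained a ratio tending to 4.086 for large $D$. Bienkowski, Byrka, and Mucha (2019) improved this to 4, for $D$ divisible by 4. The best published lower bound for general networks and large $D$ is $3+7.4\times10^{-6}$ (Matsubayashi 2015b). On three nodes, the optimal ratio is $3+\Theta(1/D)$ (Matsubayashi 2015a). More is known in the uniform model, $D=1$. There, Matsubayashi (2008) proved an upper bound of $2+\sqrt2$ for general networks and a lower bound of 3.1213 for rings, and Khorramian and Matsubayashi (2016) gave a 3.326-competitive algorithm, TriAct, for rings. They left open whether a ratio below 4 is possible on rings with larger $D$. To our knowledge, no such bound has been published for any $D\ge2$.

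We give a deterministic algorithm, called Sweep, that is $\rho_D$-competitive on every ring for every integer $D\ge2$, where

$$\rho_D=3+\frac{3}{2D}+\kappa\cdot\max\left\{0,\,1-\frac3D\right\},\qquad \kappa=0.13488\ldots. \tag{1}$$

Precisely, $\kappa=\xi^2-\xi^3$, where $\xi$ is the real solution of $\xi^3+\xi^2+\xi=1$. Thus $\rho_D<3.135+1.1/D$ for $D\ge3$. Some values, rounded up, are as follows.

| $D$ | 2 | 3 | 4 | 6 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\rho_D$ | 3.75 | 3.5 | 3.409 | 3.318 | 3.245 | 3.146 | 3.135 |

Together with TriAct, this gives a ratio below 4 on rings for every page size. For large pages, it narrows the possible range of the optimal ratio from $[3,4]$ to $[3,3.135]$. We also obtain the ratio $\rho_D$ on trees of rings (cactus graphs) and on their Cartesian products.

Sweep summarizes the past by a mass distribution of total $2D$. Summaries with $2D$ units go back to the counters of Black and Sleator (1989) and to the tree algorithms of Chrobak et al. (1997). Our potential function is modelled on that of TriAct, which can be read as placing one unit at the server and one at the last request. We add two ideas. First, the server has a direction of travel, and the potential pays in advance for its trip in that direction, even when this is the long way round. Second, a request behind the server is processed by two simultaneous fractional transfers of mass. Their rates use the geometry of the ring to cancel most of the price of going the long way.

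Randomized algorithms have also been studied. On general networks, Westbrook (1994) obtained the ratio 3 against adaptive online adversaries and a ratio tending to 2.618 against oblivious adversaries. On trees and products of trees, the optimal ratio against oblivious adversaries is $2+1/(2D)$ (Chrobak et al. 1997). See Bienkowski (2012) for a survey.

Section 2 fixes the notation. Section 3 defines and analyzes Sweep, and Section 4 extends it to trees of rings and their products. Section 5 lists what remains open. Appendix A gives the limit of $\rho_D$ in closed form.

## 2 Preliminaries

A network is a finite connected graph with positive edge lengths, and $d$ denotes its shortest-path distance. Given a page size $D\in\mathbb Z^+$, an initial server $s_0$, and requests $\sigma=r_1,\dots,r_n$, an algorithm chooses nodes $s_1,\dots,s_n$ and pays

$$\sum_{i=1}^n\bigl(d(s_{i-1},r_i)+D\cdot d(s_{i-1},s_i)\bigr).$$

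An online algorithm $A$ chooses $s_i$ knowing the network and $r_1,\dots,r_i$. It is $c$-competitive if $cost_A(s_0,\sigma)\le c\cdot cost_{OPT}(s_0,\sigma)+\alpha$ for all $\sigma$, where $OPT$ is an optimal offline algorithm and $\alpha$ does not depend on $\sigma$. It is strictly $c$-competitive if $\alpha=0$.

We compare our cost with the work function (Chrobak et al. 1997), defined on nodes $t$ by

$$w_0(t)=D\cdot d(s_0,t),\qquad w_i(t)=\min_u\{w_{i-1}(u)+d(u,r_i)+D\cdot d(u,t)\}. \tag{2}$$

It follows from (2) that $\min_t w_n(t)\le cost_{OPT}(s_0,\sigma)$ and

$$|w_i(t)-w_i(u)|\le D\cdot d(t,u). \tag{3}$$

A ring is a cycle graph. If its total length is $L$, we identify its nodes with points on a circle of length $L$, so that $d$ is the length of the shorter arc. A single edge of length $\ell$ is regarded as a two-node ring with $L=2\ell$. Points of the circle that are not nodes occur only in the analysis, through the following lemma.

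**Lemma 1.** *Let $T$ be a nonempty finite set of points on the circle, and let $f(t)=\sum_{v\in T}c_v\,d(v,t)$, where the real coefficients $c_v$ sum to 2. If $g\le f(v)\le L-g$ for every $v\in T$, then $f(t)\ge g$ for every point $t$.*

**Proof.** Let $\bar t$ denote the point opposite to $t$. Since $d(v,t)+d(v,\bar t)=L/2$, we have $f(t)+f(\bar t)=L$. Hence $f\ge g$ at the points of $T$ and at their opposites. Between two consecutive such points, $f$ is an affine function of arc length. ∎

## 3 Design and Analysis of Algorithm

Fix a ring and $D\ge2$. Sweep maintains a node $s$ called the *pointer*, a *direction* (clockwise or counterclockwise), and a *mass* $m(v)\ge0$ at each node $v$, with $\sum_v m(v)=2D$. Between requests, the server is at the pointer and $m(s)\ge1/4$. Initially $s=s_0$, all mass is at $s_0$, and the direction is arbitrary. The masses are only bookkeeping; the page itself is never divided.

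Let $p(v)\in[0,L)$ be the length of the arc from $s$ to $v$ in the current direction. A node $v$ is *ahead* if $0<p(v)\le L/2$, and *behind* if $p(v)>L/2$. To *advance* is to find the first node $s'$ after $s$ in the current direction that has positive mass, move all the mass of $s$ to $s'$, and set $s\leftarrow s'$.

Sweep processes each request during one unit of imaginary time, as shown in Figure 1.

```
serve r from the current server
τ ← 1
while τ > 0 do                                               {main loop}
    if r is behind and no node ahead has positive mass
        then reverse the direction
    choose rates of transfer according to Cases A–E
    h ← the largest duration ≤ τ for which these rates keep m ≥ 0
    transfer mass at these rates for duration h
    τ ← τ − h
    if m(s) = 0 then advance
while m(s) < 1/4 do advance                                  {final loop}
migrate the server to s
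```

**Figure 1.** Algorithm Sweep upon a request $r$

In each iteration, let $y=d(s,r)$. The first two cases are these.

- **Case A** ($r=s$). If some node $a\ne s$ has positive mass, transfer from one such $a$ to $s$ at rate 1. Otherwise transfer nothing.
- **Case B** ($r$ is ahead). Transfer from $s$ to $r$ at rate 1.

A reversal puts $r$ ahead. So if neither case applies, then $r$ is behind and some node ahead has positive mass. Let $a$ be the nearest such node, and put $x=d(s,a)$ and $z=d(a,r)$. Then $p(a)=x$ and $p(r)=L-y$. If $x+y\le L/2$, then $z=x+y$. Otherwise $z=L-x-y=p(r)-p(a)$.

- **Case C** ($x+y\le L/2$). Let $\delta=\min\{y,\,L/2-y\}$. Transfer from $a$ to $s$ at rate $\delta/x$, and from $s$ to $r$ at rate $1-\delta/y$.
- **Case D** ($x+y>L/2$ and $z\ge y$). Transfer from $a$ to $r$ at rate 1.
- **Case E** ($x+y>L/2$ and $z<y$). Let
$$I=\tfrac L2-z,\qquad J=\tfrac L2-y,\qquad N=\tfrac L2-x,\qquad Q=IJ+JN+NI.$$
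Transfer from $s$ to $r$ at rate $\mu_s=zI/Q$, and from $a$ to $r$ at rate $\mu_a=yJ/Q$.

In Case E we have $I>J>0$ and $N\ge0$. Since $x+y+z=L$, we also have $I+J+N=L/2$ and

$$x=I+J,\qquad y=I+N,\qquad z=J+N,\qquad Q=zI+JN=yJ+IN. \tag{4}$$

In particular $\mu_s\le1$. Thus, in all five cases, *the mass at the pointer decreases at rate at most 1*.

Both loops terminate. The pointer has positive mass at the start of each iteration of the main loop, and transfers add mass only to $r$ and to the pointer. Every iteration except the last empties a node other than $r$, and so reduces the number of nodes other than $r$ with positive mass. Every iteration of the final loop reduces the number of nodes with positive mass.

**Theorem 1.** *On every ring and for every integer $D\ge2$, Sweep is strictly $\rho_D$-competitive, where $\rho_D$ is given by (1).*

The constant $\kappa$ comes from the following inequalities, which are used in Case E.

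**Lemma 2.** *Let $I>J>0$ and $N\ge0$, and let $x,y,z$ be as in (4). Put*

$$e_0=\frac{2JN(I-J)}{xyz},\qquad e_1=\frac{2IJ}{xy}.$$

*Then $0\le e_0\le\kappa$ and $e_1\le1-4e_0$.*

**Proof.** By the Cauchy–Schwarz inequality, $yz=(I+N)(N+J)\ge N(\sqrt I+\sqrt J)^2$. With $u=\sqrt{J/I}\in(0,1)$, this gives

$$0\le e_0\le\frac{2J(I-J)}{(I+J)(\sqrt I+\sqrt J)^2}=\frac{2(u^2-u^3)}{1+u+u^2+u^3}.$$

The derivative of the last expression is $4u(1-u-u^2-u^3)/(1+u+u^2+u^3)^2$. Its maximum on $(0,1)$ is therefore attained at $u=\xi$ and equals $\xi^2-\xi^3=\kappa$.

For the second claim, put $K=I-J$. Expanding gives

$$\begin{aligned}
xyz\,(1-4e_0-e_1)&=IJK+N(I^2-8IJ+9J^2)+N^2(I+J)\\
&=\bigl[I(JK+N^2)-4NJK\bigr]+N\bigl((I-2J)^2+J^2\bigr)+JN^2.
\end{aligned}$$

The bracket is nonnegative because $I=J+K\ge2\sqrt{JK}$ and $JK+N^2\ge2N\sqrt{JK}$. ∎

**Proof of Theorem 1.** Write $\rho=\rho_D$, $b=3/(4D)$, and $\beta=1+b$. From (1) and $D\ge2$,

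$$\rho=3+2b+\kappa\max\{0,1-4b\},\qquad \rho\ge2+\beta,\qquad \rho+\beta\le6. \tag{5}$$

For a node $t$, thought of as the offline server, define the potential

$$\Phi(t)=\frac\rho2\sum_v m(v)\,d(v,t)+\frac\beta2\sum_v m(v)\,p(v).$$

It is nonnegative. Since the total mass is $2D$,

$$\Phi(t)\le\Phi(u)+\rho D\cdot d(u,t). \tag{6}$$

Part 1 of the proof treats the transfers, and part 2 treats reversals and advances. Part 3 combines them to bound the actual cost.

**Analysis of part 1:**

We claim that a transfer of duration $h$ changes the potential by an amount $\Delta\Phi(t)$ satisfying

$$hy+\Delta\Phi(t)\le h\rho\cdot d(r,t)\qquad\text{for all }t. \tag{7}$$

Let $\dot m(v)$ be the net rate of change of $m(v)$, and put

$$f(t)=2d(r,t)-\sum_v\dot m(v)\,d(v,t),\qquad P=\sum_v\dot m(v)\,p(v).$$

Then $\Delta\Phi(t)/h=\rho\, d(r,t)-\frac\rho2f(t)+\frac\beta2P$. Hence (7) is equivalent to

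$$2y+\beta P\le\rho f(t)\qquad\text{for all }t. \tag{8}$$

Since $\sum_v\dot m(v)=0$, the function $f$ has the form required by Lemma 1.

**Analysis for Cases A, B, and D:**

As $\rho\ge2+\beta$, inequality (8) holds whenever $f(t)\ge\max\{y,P\}$ for all $t$. In these three cases, that follows from the triangle inequality.

In Case A, we have $y=0$ and $P\le0$. Moreover, $f(t)=d(s,t)+d(a,t)\ge0$, or $f(t)=2d(s,t)\ge0$ if nothing is transferred.

In Case B, we have $P=y$ and $f(t)=d(r,t)+d(s,t)\ge y$.

In Case D, we have $P=z\ge y$ and $f(t)=d(r,t)+d(a,t)\ge z$.

**Analysis for Case C:**

Here $d(a,r)=x+y$ and

$$f(t)=2d(r,t)+\Bigl(1-\frac\delta y\Bigr)\bigl(d(s,t)-d(r,t)\bigr)+\frac\delta x\bigl(d(a,t)-d(s,t)\bigr).$$

Substitution gives

$$f(r)=y,\qquad f(s)=y+2\delta,\qquad f(a)=y+2x.$$

Both $\delta$ and $x$ are at most $L/2-y$, so all three values lie in $[y,L-y]$. By Lemma 1, $f(t)\ge y$ for all $t$.

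Next, $P=(1-\delta/y)(L-y)-\delta$. If $\delta=y$, then $P=-y$. Otherwise $L-y=y+2\delta$, and $P=y-2\delta^2/y$. In both cases $P\le y$. Thus $f(t)\ge\max\{y,P\}$ again, and (8) follows.

**Analysis for Case E:**

Here

$$f(t)=2d(r,t)+\mu_s\bigl(d(s,t)-d(r,t)\bigr)+\mu_a\bigl(d(a,t)-d(r,t)\bigr).$$

The rates are chosen so that $f$ takes the same value at $r$, $s$, and $a$. Indeed, with $g=xyz/Q$, the identities (4) give

$$\begin{aligned}
f(r)&=\mu_sy+\mu_az=\frac{yz(I+J)}Q=g,\\
f(s)-f(r)&=2(y-\mu_sy-\mu_aN)=\frac{2y}Q(Q-zI-JN)=0,\\
f(a)-f(r)&=2(z-\mu_sN-\mu_az)=\frac{2z}Q(Q-IN-yJ)=0.
\end{aligned}$$

Moreover, $xyz=(I+J+N)Q-IJN\le QL/2$, so $g\le L-g$. By Lemma 1, $f(t)\ge g$ for all $t$.

Since $p(r)=L-y=y+2J$ and $p(r)-p(a)=z$, we have

$$P=\mu_s(y+2J)+\mu_az=g+\frac{2IJz}Q.$$

We now use $Q=xz-J^2$ and $zI-yJ=N(I-J)$ to obtain

$$\frac{2y+\beta P}{g}=\beta+\frac{2yQ+2\beta IJz}{xyz}=2+\beta+\frac{2J(\beta zI-yJ)}{xyz}=3+b+e_0+be_1.$$

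By Lemma 2 and (5), this is at most $3+2b+(1-4b)e_0\le\rho$. Therefore (8) holds in Case E, and (7) is proved.

**Analysis of part 2:**

At a reversal, every node other than $s$ with positive mass is behind. Its value $p(v)>L/2$ is replaced by $L-p(v)$. Hence a reversal does not increase $\Phi(t)$.

Now consider an advance over an arc of length $\ell$ that carries mass $\eta=m(s)$. The sum $\sum_v m(v)d(v,t)$ increases by at most $\eta\ell$. The carried mass has $p=0$ both before and after the advance. All other mass has $p\ge\ell$ before the advance, and its value of $p$ decreases by exactly $\ell$. Since $\beta D=D+3/4$ and $\rho+\beta\le6$,

$$\Delta\Phi(t)\le\frac\rho2\eta\ell-\frac\beta2(2D-\eta)\ell\le-\Bigl(D+\frac34-3\eta\Bigr)\ell. \tag{9}$$

In the main loop $\eta=0$, so the potential drops by at least $(D+3/4)\ell$. In the final loop $\eta<1/4$, so it drops by at least $D\ell$.

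**Analysis of part 3:**

Let $\Phi_i$ be the potential after request $r_i$ has been processed. For this request, let $h_j$ and $y_j$ be the values of $h$ and $y$ in the $j$th iteration of the main loop, so that $\sum_jh_j=1$. Let $U$ and $U'$ be the total lengths of the advances in the main loop and in the final loop, respectively. Summing (7) and (9), we get

$$\sum_jh_jy_j+\frac34U+D(U+U')+\Phi_i(t)\le\Phi_{i-1}(t)+\rho\cdot d(r_i,t). \tag{10}$$

The migration costs at most $D(U+U')$. As for the service, the triangle inequality gives $d(s_{i-1},r_i)\le y_j+U$ for every $j$. Before the first advance, we even have $d(s_{i-1},r_i)=y_j$. The iterations before the first advance have total duration at least $1/4$, because the mass at the pointer starts at $1/4$ or more and decreases at rate at most 1. Averaging with the weights $h_j$ yields

$$d(s_{i-1},r_i)\le\sum_jh_jy_j+\frac34U.$$

Let $C_i$ be the total cost of Sweep on the first $i$ requests. Then (10) implies

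$$C_i+\Phi_i(t)\le C_{i-1}+\Phi_{i-1}(t)+\rho\cdot d(r_i,t). \tag{11}$$

We conclude by proving the invariant

$$C_i+\Phi_i(t)\le\rho\cdot w_i(t)\qquad\text{for all nodes }t. \tag{12}$$

For $i=0$, both sides equal $\rho D\cdot d(s_0,t)$. Suppose that (12) holds for $i-1$, and let $u$ attain the minimum defining $w_i(t)$ in (2). By (6) and (11),

$$\begin{aligned}
C_i+\Phi_i(t)&\le C_i+\Phi_i(u)+\rho D\cdot d(u,t)\\
&\le\rho\bigl(w_{i-1}(u)+d(r_i,u)+D\cdot d(u,t)\bigr)=\rho\cdot w_i(t).
\end{aligned}$$

Since $\Phi_n\ge0$, (12) gives $C_n\le\rho\min_tw_n(t)\le\rho\cdot cost_{OPT}(s_0,\sigma)$. ∎

## 4 Extension to Trees of Rings

A *tree of rings*, or cactus, is a network in which every block (biconnected component) is a cycle or a single edge. In a Cartesian product of networks, the nodes are tuples and the distance is the sum of the distances in the factors. For example, a torus is a product of rings.

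**Theorem 2.** *For every integer $D\ge2$, there is a strictly $\rho_D$-competitive deterministic algorithm on every tree of rings and on every Cartesian product of finitely many trees of rings.*

We run one copy of Sweep in each block. The difficulty is that the copies may choose positions that do not correspond to any single node of the network. We restore agreement by resetting some of them. To *reset* a copy to a node $q$ is to migrate its server to $q$, paying for the migration, and to place its pointer and all its mass at $q$.

**Lemma 3.** *Suppose that (12) holds on a ring after request $i$, and that $w_i(t)\ge w_i(q)+D\cdot d(q,t)$ for all $t$. Then (12) still holds after a reset to $q$, with the cost of the reset included in $C_i$.*

**Proof.** Since $d(s,v)\le p(v)$, the reset costs

$$D\cdot d(s,q)\le\frac12\sum_vm(v)\bigl(p(v)+d(v,q)\bigr)\le\Phi_i(q).$$

By (12), the total cost after the reset is at most $\rho w_i(q)$. The new potential at $t$ is $\rho D\cdot d(q,t)$. The sum of the two is at most $\rho w_i(t)$. ∎

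**Proof of Theorem 2.** On a product, costs split into a sum over the factors, so it suffices to run an algorithm independently in each factor, as in Chrobak et al. (1997). We therefore consider a single tree of rings.

For a block $B$ and a node $u$, let $\pi_B(u)$ be the node of $B$ nearest to $u$. Every path from $u$ to $B$ enters $B$ at this node. We use three standard consequences of the tree structure of the blocks.

1. We have $d(u,v)=\sum_Bd(\pi_B(u),\pi_B(v))$. The nonzero terms belong to the blocks traversed by a shortest path from $u$ to $v$.
2. If $B'\ne B$, then $\pi_B$ is constant on $B'$. We denote its value by $\pi_B(B')$.
3. If $B'\ne B$ and $\pi_B(u)\ne\pi_B(B')$, then $\pi_{B'}(u)=\pi_{B'}(B)$.

**Definition of the algorithm:**

The copy of Sweep in block $B$ starts at $\pi_B(s_0)$ and receives the requests $\pi_B(r_i)$. At most one block is *active*, and initially none is. We maintain the following conditions after each request $i$.

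- (a) The server of the copy in each block $B$ is at $\pi_B(s_i)$.
- (b) The active block, if any, contains $s_i$. The copy in each inactive block has not advanced since it was last started or reset.
- (c) Each copy satisfies (12), with its own cost, potential, and work function $w_i^B$.

Upon request $r_i$, all copies process their projected requests. If none advances, we set $s_i=s_{i-1}$.

Suppose that some copy advances. A copy with $\pi_B(r_i)=\pi_B(s_{i-1})$ stays in Case A and does not advance. Hence the blocks whose copies advance lie along a shortest path from $s_{i-1}$ to $r_i$. Let $B$ be the last of them on this path, and let $v=\pi_B(s_{i-1})$. We take $s_i$ to be the new server of the copy in $B$. If $B$ was inactive, we also reset the copy in each block $B'\ne B$ with $\pi_B(B')=v$ to the node $\pi_{B'}(B)$, and we make $B$ the active block.

**Analysis for conditions (a) and (b):**

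There is nothing to check if no copy advances. If $B$ was active, then it contains $s_{i-1}$. It is thus the first block on the path, and the only one whose copy advanced. Both $s_{i-1}$ and $s_i$ lie in $B$, so they have the same projection on every other block. Hence (a) and (b) are preserved.

Suppose that $B$ was inactive. Each reset copy is now at $\pi_{B'}(B)=\pi_{B'}(s_i)$. The reset blocks include the previously active block, if any, and all blocks preceding $B$ on the path. Any remaining block $B'\ne B$ is therefore inactive, and its copy has not advanced. It satisfies $\pi_B(B')\ne\pi_B(s_{i-1})$, so fact 3 gives $\pi_{B'}(s_{i-1})=\pi_{B'}(B)=\pi_{B'}(s_i)$. Again (a) and (b) are preserved.

**Analysis for condition (c):**

By Section 3, processing a request preserves (12). It remains to show that every reset satisfies the hypothesis of Lemma 3. Let $B$ be the inactive block that triggers the resets, let $B'$ be a reset block, and put $q=\pi_{B'}(B)$.

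By (a) and (b), the copy in $B$ was last started or reset at $v$, and its first advance since then occurs during request $i$. For the analysis, define a counter $k$ that is 0 at that start or reset. Call a later request $r_j$ *positive* if $\pi_B(r_j)\ne v$. Replace $k$ by $\min\{k+1,2D\}$ at a positive request, and by $\max\{k-1,0\}$ at any other request.

Until its first advance, the copy in $B$ satisfies $m(v)\ge2D-k$ between requests. Indeed, a positive request removes at most one unit from $v$, and any other request changes $m(v)$ to $\min\{m(v)+1,2D\}$. Only a positive request can cause an advance. If $k\le2D-2$ before such a request, then $m(v)\ge1$ throughout it, and there is no advance. Consequently $k=2D$ after request $i$.

We claim that, from the time the counter starts, its value $k$ after request $j$ satisfies

$$w_j^{B'}(t)\ge w_j^{B'}(q)+(k-D)\,d(q,t)\qquad\text{for all }t\in B'. \tag{13}$$

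Whenever $k=0$, this follows from (3). Otherwise we use induction on $j$. Let $k^-$ be the value of the counter before request $j$, and let $r'=\pi_{B'}(r_j)$. If $r_j$ is positive, then $r'=q$ by fact 3, and $k\le k^-+1$. If it is not, then $k=k^--1$, and we use $d(u,r')\ge d(q,r')-d(q,u)$. In both cases the induction hypothesis gives, for all $u\in B'$,

$$\begin{aligned}
w_{j-1}^{B'}(u)+d(u,r')&\ge w_{j-1}^{B'}(q)+d(q,r')+(k-D)\,d(q,u)\\
&\ge w_j^{B'}(q)+(k-D)\,d(q,u).
\end{aligned}$$

Since $|k-D|\le D$, we have $(k-D)\,d(q,u)+D\cdot d(u,t)\ge(k-D)\,d(q,t)$. Adding $D\cdot d(u,t)$ and minimizing over $u$ proves (13).

For $j=i$ we have $k=2D$, and (13) is the hypothesis of Lemma 3. Thus (c) is preserved.

**Total cost:**

By (a), fact 1, and the triangle inequality, the cost of the algorithm is at most the sum of the costs of the copies, resets included. By (c), this is at most $\rho_D\sum_B\min_tw_n^B(t)$. Projecting an optimal offline solution onto the blocks and using fact 1 shows that $\sum_B\min_tw_n^B(t)\le cost_{OPT}(s_0,\sigma)$. ∎

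## 5 Concluding Remarks

We have shown that deterministic page migration on rings admits a ratio below 4 for every $D\ge2$, and a ratio tending to less than 3.135 as $D$ grows. The same holds for trees of rings and their Cartesian products.

We have not determined the optimal ratio on rings, and we do not claim that the analysis of Sweep is tight. Its excess over 3 has two separate sources. The constant $\kappa$ arises only in Case E. The term of order $1/D$ arises because the mass at the pointer can run out in the middle of a request. That term is too large for our analysis to improve on TriAct when $D=1$. It would be interesting to reduce it for small pages, and to find the exact limit of the optimal ratio for large ones.

**Appendix A**

Reducing powers of $\xi$ by $\xi^3=1-\xi-\xi^2$ gives

$$\kappa=2\xi^2+\xi-1,\qquad \kappa^2=-7\xi^2+2\xi+1,\qquad \kappa^3=14\xi^2-26\xi+10.$$

Hence $\kappa^3+6\kappa^2+14\kappa-2=0$. It follows that $\rho_\infty=\lim_{D\to\infty}\rho_D=3+\kappa$ is the unique real solution of $\rho^3-3\rho^2+5\rho-17=0$, namely

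$$\rho_\infty=1+\sqrt[3]{\lambda+7}-\sqrt[3]{\lambda-7}=3.13488\ldots,\qquad\text{where }\lambda=\sqrt{1331/27}.$$
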